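# Exact convergence criteria for the Mann-Toeplitz iteration in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Mann-Toeplitz process approximates the solution of a variational inequality on the fixed point set of a mapping $T$ in a Hilbert space. One stochastic matrix averages the past iterates, a second one (with finite rows) averages the powers of $T$, and a viscosity step follows. For a nonspreading $T$ with a fixed point we prove, with no other hypothesis on the matrices, that the averaged iterates converge strongly to the solution as soon as they do so in two scalar examples. These two conditions are also necessary for convergence from all data, for each such $T$ whose fixed point set is neither a singleton nor the whole domain. We then determine exactly for which choices of the second matrix the same conditions suffice for every quasi-nonexpansive $T$ with $I-T$ demiclosed at zero. All triangular-Toeplitz matrices qualify.

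**MSC:** 47J20; 47J25; 47H09; 40C05

**Keywords:** variational inequality; nonspreading mapping; quasi-nonexpansive mapping; mean value iteration; Toeplitz matrix; Markov chain

## 1 Introduction and results

All proofs are collected in Section 2.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\to C$ be a $\rho$-contraction. A mapping $T:C\to C$ is *quasi-nonexpansive* if $\mathrm{Fix}(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in\mathrm{Fix}(T)$. Then $\mathrm{Fix}(T)$ is closed and convex, and exactly one $x^*\in\mathrm{Fix}(T)$ satisfies

$$\langle (I-f)x^*,y-x^*\rangle\ge0,\quad\forall y\in\mathrm{Fix}(T).\tag{1.1}$$

The approximation of $x^*$ goes back to Halpern [1] for constant $f$ and to Moudafi [2] for contractions.

Our first concern is the class of *nonspreading* mappings of Kohsaka and Takahashi [3]. They are the case $\alpha=\frac12$ of the *$\alpha$-nonexpansive* mappings [4], defined by

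$$\|Tx-Ty\|^2\le\alpha\|Tx-y\|^2+\alpha\|x-Ty\|^2+(1-2\alpha)\|x-y\|^2,\quad\forall x,y\in C.\tag{1.2}$$

Recall that $I-T$ is *demiclosed at $0$* if $z_j\rightharpoonup z$ and $z_j-Tz_j\to0$ imply $Tz=z$. A quasi-nonexpansive $T$ is *strongly quasi-nonexpansive* if $z_j-Tz_j\to0$ whenever $(z_j)$ is bounded and $\|z_j-p\|-\|Tz_j-p\|\to0$ for some $p\in\mathrm{Fix}(T)$.

Bounded orbits of a nonspreading mapping are asymptotically regular; see Suzuki [5]. We need the following version for approximate orbits.

**Lemma 1.1** *Let $T$ satisfy (1.2) with $0<\alpha\le\frac12$, and let $D\subset C$ be bounded. For every $\eta>0$ there are $L\ge1$ and $\delta>0$ such that, if $z_0,\dots,z_L\in D$ and $\|z_t-Tz_{t+1}\|\le\delta$ for $0\le t<L$, then $\|z_0-z_1\|\le\eta$.*

We use three classes of infinite matrices:

- $\mathfrak S$ consists of the nonnegative matrices whose rows have finite support and sum $1$.
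- $\mathfrak M\subset\mathfrak S$ consists of the lower triangular ones, which were used by Mann [6].
- $\mathfrak T\subset\mathfrak M$ consists of the *triangular-Toeplitz* matrices, whose rows are nonincreasing and whose columns tend to zero.

Given $A=(a_{n,k})\in\mathfrak M$, $B=(b_{n,k})\in\mathfrak S$, $(\mu_n)\subset[0,1)$ and $x_1\in C$, the *Mann-Toeplitz process* is

$$v_n=\sum_{k=1}^na_{n,k}x_k,\qquad y_n=\sum_{k\ge0}b_{n,k+1}T^kv_n,\qquad x_{n+1}=\mu_nf(y_n)+(1-\mu_n)y_n.\tag{1.3}$$

It was introduced by Marino, Cianciaruso and Hussain [7]. Their main theorem gives $x_n\to x^*$ for nonspreading $T$ when $B\in\mathfrak T$, the $\mu_n$ are positive and lie below a bound depending on $\rho$, and

$$\mu_n\to0,\qquad\sum_n\mu_n=\infty,\qquad\frac{1-a_{n,n}}{\mu_n}\to0.\tag{1.4}$$

The last condition makes the contribution of the past iterates a negligible error. It excludes the Cesàro matrix, and even the mean of the last two iterates.

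More is known when $A$ is the identity. Kurokawa and Takahashi [8] combined Halpern's method with Cesàro means of a nonspreading mapping. Averaged mappings replace these means in [9, 10]. Relaxed or strongly quasi-nonexpansive mappings are treated in [11–13]. For averaged nonexpansive mappings, Halpern's necessary conditions $\mu_n\to0$ and $\sum\mu_n=\infty$ are also sufficient [14].

For processes with memory but no viscosity term, Combettes and Pennanen [15] and Combettes and Glaudin [16] proved convergence theorems, in general for the weak topology, under structural conditions on $A$. We know of no earlier necessary and sufficient condition for (1.3) with general matrices.

Our condition involves two real sequences that depend only on the parameters:

$$s_n=a_{n,1}+\sum_{m=1}^{n-1}a_{n,m+1}(1-\mu_m)s_m,\qquad q_n=\sum_{m=1}^{n-1}a_{n,m+1}\bigl[\mu_m+(1-\mu_m)b_{m,1}q_m\bigr].\tag{1.5}$$

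Both are instances of $(v_n)$ on the real line. The first corresponds to $T=I$, $f\equiv0$, $x_1=1$, and the second to $T=0$, $f\equiv1$, $x_1=0$. In both cases $x^*=0$, so we consider the conditions

- (S1) $\lim_n s_n=0$;
- (S2) $\lim_n q_n=0$.

**Theorem 1.2** *Let $A\in\mathfrak M$, $B\in\mathfrak S$ and $(\mu_n)\subset[0,1)$. Let $T:C\to C$ have a fixed point and satisfy one of the following:*

- *(a) $T$ is nonspreading or, more generally, $\alpha$-nonexpansive with $0<\alpha\le\frac12$;*
- *(b) $T$ is strongly quasi-nonexpansive and $I-T$ is demiclosed at $0$.*

*Then the following statements hold.*

*(i) Under (S1) and (S2), $(v_n)$ converges strongly to the solution $x^*$ of (1.1), for every contraction $f$ and every $x_1\in C$. If also $\mu_n\to0$, so does $(x_n)$.*

*(ii) Let $\mathrm{Fix}(T)$ be neither a singleton nor $C$. If $v_n\rightharpoonup x^*$ for every constant $f$ and every $x_1$, then (S1) and (S2) hold. If $x_n\rightharpoonup x^*$ for all these data, then (S1) and (S2) hold and $\mu_n\to0$.*

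In particular, no ergodic regularization of a nonspreading mapping is needed, since $y_n=Tv_n$ is allowed.

**Remark 1.3** The value $\alpha=0$ cannot be admitted. Take the identity matrix $A$, $y_n=Tv_n$, $T=-I$ on $\mathbb R$ and $f\equiv1$. Let $\mu_n=1/n$ for even $n$ and $\mu_n=0$ for odd $n$. Then (S1) and (S2) hold and $x^*=0$, but $x_{2k+1}=\mu_{2k}+(1-\mu_{2k})x_{2k-1}\to1$.

If $B$ does mix consecutive powers of $T$, it is the nonspreading hypothesis that can be dropped. Put

$$\lambda_n=1-b_{n,1},\qquad\beta_n=\sum_{k\ge1}\min\{b_{n,k},b_{n,k+1}\},$$

and consider the overlap condition

- (O) $\sum_n(\kappa\lambda_n-\beta_n)^+<\infty$ for some $\kappa>0$.

A nonincreasing row has $\beta_n=\lambda_n$, so every $B\in\mathfrak T$ satisfies (O).

**Theorem 1.4** *Let $B\in\mathfrak S$.*

*(i) If $B$ satisfies (O), both conclusions of Theorem 1.2 hold for all $A\in\mathfrak M$, all $(\mu_n)\subset[0,1)$ and every quasi-nonexpansive $T$ with $I-T$ demiclosed at $0$.*

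*(ii) If $B$ does not satisfy (O), there are $A\in\mathfrak M$ and a null sequence $(\mu_n)\subset[0,1)$ satisfying (S1) and (S2), and a quasi-nonexpansive $T:\mathbb R^2\to\mathbb R^2$ with $I-T$ demiclosed at $0$, such that $v_n\not\to x^*$ for some constant $f$ and some $x_1$.*

The next result helps to verify the scalar conditions.

**Proposition 1.5** *Let $A\in\mathfrak M$, $B\in\mathfrak S$ and $(\mu_n)\subset[0,1)$.*

*(i) If $\mu_n=o(\lambda_n)$, then (S1) implies (S2).*

*(ii) Let $1=n_1<n_2<\cdots$ and $J_j=\{n_j,\dots,n_{j+1}-1\}$. Put*

$$\nu_j=\min_{n\in J_j}\mu_n,\qquad\varepsilon_j=\max_{n\in J_j}\sum_{k\le n_{j-1}}a_{n,k}\quad(j\ge2).$$

*If all $\mu_n$ are positive, $\sum_j\nu_j=\infty$ and $\varepsilon_j/\nu_j\to0$, then (S1) holds.*

*(iii) A null sequence $(\mu_n)$ satisfying (S1) exists if and only if every column of $A$ tends to zero.*

For $n_j=j$ we have $\varepsilon_j=1-a_{j,j}$. Thus (1.4) corresponds to blocks of length one, and [7, Theorem 1.2] follows, now for all quasi-nonexpansive $T$ with $I-T$ demiclosed at $0$. By (iii), when $B\in\mathfrak T$ every Mann matrix that is regular in the sense of Toeplitz can be used with a suitable $(\mu_n)$.

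Finally, a sequence $(\gamma_n)\subset[0,1]$ defines a matrix of the type studied by Dotson [17]: $a_{1,1}=1$, $a_{n+1,k}=\gamma_na_{n,k}$ for $k\le n$, and $a_{n+1,n+1}=1-\gamma_n$. The process then reads

$$v_{n+1}=\gamma_nv_n+(1-\gamma_n)\bigl[\mu_nf(y_n)+(1-\mu_n)y_n\bigr].\tag{1.6}$$

**Corollary 1.6** *Let $B\in\mathfrak T$, let $(\mu_n)\subset[0,1)$ tend to zero, and let $T$ be quasi-nonexpansive with $I-T$ demiclosed at $0$. If $\sum_n(1-\gamma_n)\mu_n=\infty$, then (1.6) converges strongly to $x^*$ for every contraction $f$ and every $v_1\in C$. If $T$ has more than one fixed point, this condition is also necessary.*

This removes the hypothesis $\gamma_n\to0$ from [7, Theorem 1.4]. When $A$ is the Cesàro matrix, the condition is $\sum_n\mu_n/n=\infty$.

The proofs follow an iterate backwards through its history by means of a Markov chain. The expected number of visits to points that violate (1.1) appreciably is bounded independently of the starting index. By (S2), the viscosity term therefore rarely enters at such a point. Probabilistic representations were used in [18, 19] for a different purpose, namely residual bounds for the Krasnosel'skiĭ-Mann iteration. The derivation of necessary conditions from scalar examples follows Halpern [1].

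## 2 Proofs

*Proof of Lemma 1.1* Suppose that the statement fails for some $\eta$. Then for each $j$ there are $z_0^j,\dots,z_j^j\in D$ with $\|z^j_t-Tz^j_{t+1}\|\le1/j$ and $\|z_0^j-z_1^j\|>\eta$. Along a diagonal subsequence, $d(s,t)=\lim_j\|z_s^j-z_t^j\|^2$ exists for all $s,t\ge0$. Apply (1.2) to $z^j_{s+1},z^j_{t+1}$ and pass to the limit:

$$d(s,t)\le\alpha d(s,t+1)+\alpha d(s+1,t)+(1-2\alpha)d(s+1,t+1).$$

The sequence $h(k)=\sup_sd(s,s+k)$ is bounded, with $h(0)=0$ and $h(1)\ge\eta^2$. Since $1-2\alpha\ge0$,

$$h(k)\le\alpha h(k+1)+\alpha h(k-1)+(1-2\alpha)h(k),\quad k\ge1.$$

As $\alpha>0$, the sequence $h$ is convex. Hence $h(k)\ge k\eta^2$, a contradiction. □

We now prepare the proofs of the theorems. Set $\mu_0=0$ and $s_0=1$, so that $s_n=\sum_{m=0}^{n-1}a_{n,m+1}(1-\mu_m)s_m$. By induction, $0<s_n\le1$. For $0\le m<n$ define recursively

$$c_{n,m}=a_{n,m+1}+\sum_{m<l<n}a_{n,l+1}(1-\mu_l)b_{l,1}c_{l,m}.$$

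Again by induction, $a_{n,m+1}\le c_{n,m}\le1$.

**Lemma 2.1** *(i) Let $(g_m)_{m\ge0}$ and $(\xi_n)_{n\ge1}$ be sequences of numbers or vectors. Then*

$$\xi_n=\sum_{m=0}^{n-1}a_{n,m+1}g_m+\sum_{m=1}^{n-1}a_{n,m+1}(1-\mu_m)b_{m,1}\xi_m\quad\text{for all }n\tag{2.1}$$

*if and only if $\xi_n=\sum_{m=0}^{n-1}c_{n,m}g_m$ for all $n$. For real sequences, the inequality $\le$ in (2.1) implies $\xi_n\le\sum_{m<n}c_{n,m}g_m$.*

*(ii) Assume (S1) and fix $m\ge0$. If $0\le\xi_n\le a_{n,m+1}+\sum_{m<l<n}a_{n,l+1}(1-\mu_l)\xi_l$ for all $n>m$, then $\xi_n\to0$. In particular, $c_{n,m}\to0$ and $a_{n,m+1}\to0$.*

*Proof* (i) The recursion (2.1) has a unique solution, and substitution shows that $\sum_mc_{n,m}g_m$ solves it. The statement on inequalities follows by induction, because the coefficients are nonnegative.

(ii) Induction on $n>m$ gives $(1-\mu_m)s_m\xi_n\le s_n$, and $(1-\mu_m)s_m>0$. □

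Let $T$ be any quasi-nonexpansive mapping. Our hypotheses are invariant under translations and dilations. When studying one run of (1.3), we may therefore assume

$$x^*=0,\qquad\|x_1\|\le1,\qquad\|f(0)\|\le1-\rho.\tag{2.2}$$

The convex set $D=\{x\in C:\|x\|\le1\}$ is then invariant under $T$ and $f$, so it contains all the points generated by (1.3). Also $\|T^kv_n\|\le\|v_n\|$ and $\|y_n\|\le\|v_n\|$. The linear functional

$$\psi(x)=\langle f(0),x\rangle$$

has norm at most $1$, and $\psi\le0$ on $\mathrm{Fix}(T)$ by (1.1).

Put $u_0=x_1$ and $u_m=f(y_m)$ for $m\ge1$. Lemma 2.1(i), applied to $(v_n)$, to the constant sequence $1$ and to $(q_n)$, gives

$$v_n=c_{n,0}u_0+\sum_{m=1}^{n-1}c_{n,m}\Bigl[\mu_mu_m+(1-\mu_m)\sum_{k\ge1}b_{m,k+1}T^kv_m\Bigr],\tag{2.3}$$

$$1=c_{n,0}+\sum_{m=1}^{n-1}c_{n,m}\bigl[\mu_m+(1-\mu_m)\lambda_m\bigr],\qquad q_n=\sum_{m=1}^{n-1}c_{n,m}\mu_m.\tag{2.4}$$

Define a Markov chain on the pairs $(n,k)$, $n\ge1$, $k\ge0$. From $(n,k)$ with $k\ge1$ it moves to $(n,k-1)$. At $(n,0)$ it does one of the following:

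- it stops with label $0$, with probability $c_{n,0}$;
- it stops with label $m$, where $1\le m<n$, with probability $c_{n,m}\mu_m$;
- it moves to $(m,k)$, where $1\le m<n$ and $k\ge0$, with probability $c_{n,m}(1-\mu_m)b_{m,k+2}$.

By (2.4) these probabilities add up to $1$, and $q_n$ is the probability of stopping at once with a positive label.

Write $\mathbb P_n$ and $\mathbb E_n$ for the chain started at $(n,0)$. It has finitely many possible paths, since $B$ has finite rows. Let $Z_0,\dots,Z_N$ be the states visited and let $\ell$ be the final label. Note that $Z_N=(m,0)$ for some $m>\ell$. Put

$$Y_t=T^kv_m\ \text{ if }Z_t=(m,k),\qquad X_t=TY_{t+1}\ \text{ for }t<N,\qquad X_N=u_\ell,$$

and, for $t<N$,

$$\Delta_t=\|Y_t-TY_{t+1}\|^2+\bigl(\|Y_{t+1}\|^2-\|TY_{t+1}\|^2\bigr).$$

Both summands of $\Delta_t$ are nonnegative.

**Lemma 2.2** *For every $n$,*

$$\mathbb E_n\sum_{t<N}\Delta_t\le1,\qquad\mathbb E_n\sum_{t\le N}\|X_t-Y_t\|^2\le1.\tag{2.5}$$

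*If (S1) holds, then $\mathbb P_n(\ell\le M)\to0$ for every $M$, and*

$$(1-\rho^2)\limsup_n\|v_n\|^2\le2\limsup_n\mathbb E_n\psi(Y_N).\tag{2.6}$$

*Proof* Given that $t\le N$ and given $Z_0,\dots,Z_t$, the conditional mean of $X_t$ is $Y_t$. At a state $(m,0)$ this is (2.3), and at the other states $X_t=Y_t$. Hence the conditional mean of $\|X_t\|^2-\|X_t-Y_t\|^2$ is $\|Y_t\|^2$. Taking expectations and summing over $t$, we obtain

$$\|v_n\|^2+\mathbb E_n\sum_{t<N}\Delta_t=\mathbb E_n\bigl[\|u_\ell\|^2-\|u_\ell-Y_N\|^2\bigr].\tag{2.7}$$

Since $\|u_\ell\|\le1$, both inequalities in (2.5) follow.

Fix $m\ge0$ and put $\pi_n=\mathbb P_n(\ell=m)$, so that $\pi_n=0$ for $1\le n\le m$. From $(l,k)$ the chain always reaches $(l,0)$. Conditioning on the first step therefore gives $\pi_n=\sum_{l<n}c_{n,l}g_l$, where

$$g_0=\mathbf 1_{\{m=0\}},\qquad g_l=\mu_l\mathbf 1_{\{l=m\}}+(1-\mu_l)\lambda_l\pi_l\quad(l\ge1).$$

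By Lemma 2.1(i) and $\lambda_l+b_{l,1}=1$,

$$\pi_n\le a_{n,m+1}+\sum_{m<l<n}a_{n,l+1}(1-\mu_l)\pi_l,\quad n>m.$$

Under (S1), Lemma 2.1(ii) gives $\pi_n\to0$. Thus $\mathbb P_n(\ell\le M)\to0$.

If $\ell\ge1$, then

$$\begin{aligned}\|u_\ell\|^2-\|u_\ell-Y_N\|^2&=2\psi(Y_N)+2\langle u_\ell-f(0),Y_N\rangle-\|Y_N\|^2\\&\le2\psi(Y_N)+\|u_\ell-f(0)\|^2\\&\le2\psi(Y_N)+\rho^2\|v_\ell\|^2.\end{aligned}$$

For every $M\ge1$, (2.7) now yields

$$\|v_n\|^2\le2\mathbb E_n\psi(Y_N)+\rho^2\sup_{m>M}\|v_m\|^2+3\mathbb P_n(\ell\le M).$$

Let $n\to\infty$ and then $M\to\infty$ to obtain (2.6). □

For $\varepsilon>0$ and $M\ge1$, let $R(\varepsilon,M)$ be the number of times $t\le N$ at which $Z_t$ belongs to

$$G(\varepsilon,M)=\{(m,0):m>M,\ \psi(v_m)>5\varepsilon\}.$$

**Lemma 2.3** *Assume (S1) and (S2). Suppose that for every $\varepsilon>0$ there is $M_0$ with*

$$\sup_n\mathbb E_nR(\varepsilon,M_0)<\infty.\tag{2.8}$$

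*Then $v_n\to0$. If also $\mu_n\to0$, then $x_n\to0$.*

*Proof* Let $K$ be the supremum in (2.8) and let $M\ge M_0$. If $\ell>M$ and $\psi(Y_N)>5\varepsilon$, the chain has stopped with a positive label at a state of $G(\varepsilon,M)$. At each visit to $(m,0)$, such a stop has conditional probability $q_m$. Summing over the times of the visits, we get

$$\mathbb P_n\bigl(\psi(Y_N)>5\varepsilon\bigr)\le\mathbb P_n(\ell\le M)+K\sup_{m>M}q_m.$$

By Lemma 2.2 and (S2), the left side tends to zero. Hence $\limsup_n\mathbb E_n\psi(Y_N)\le5\varepsilon$ for every $\varepsilon$, and (2.6) gives $v_n\to0$. Finally, $\|x_{n+1}\|\le\mu_n+\|v_n\|$. □

We shall use demiclosedness in the following form: for every $\varepsilon>0$ there is $K_0>0$ such that

$$\psi(x)\le\varepsilon+K_0\|x-Tx\|^2,\quad\forall x\in D.\tag{2.9}$$

Indeed, otherwise there are $z_j\in D$ with $\psi(z_j)>\varepsilon+j\|z_j-Tz_j\|^2$. Then $z_j-Tz_j\to0$, and a weak cluster point $z$ of $(z_j)$ is a fixed point with $\psi(z)\ge\varepsilon$. This is impossible.

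*Proof of Theorem 1.2* We first check that in case (a), too, $T$ is quasi-nonexpansive and $I-T$ is demiclosed at $0$. The first property follows by taking $y\in\mathrm{Fix}(T)$ in (1.2). If $z_j\rightharpoonup z$ and $z_j-Tz_j\to0$, then (1.2) gives $\|z_j-Tz\|^2\le\|z_j-z\|^2+o(1)$. The left side equals $\|z_j-z\|^2+\|z-Tz\|^2+o(1)$, so $Tz=z$.

(i) Assume (2.2). By Lemma 2.3 it suffices to prove (2.8). Given $\varepsilon$, take $K_0$ as in (2.9) and choose $\eta>0$ with $\eta+K_0\eta^2\le\varepsilon$.

There are $L\ge1$ and $\delta>0$ such that, whenever $t+L\le N$ and $\Delta_t,\dots,\Delta_{t+L-1}\le\delta$,

$$\|Y_t-Y_{t+1}\|\le\eta\quad\text{and}\quad\|Y_{t+1}-TY_{t+1}\|\le\eta.$$

In case (a), this follows from Lemma 1.1 applied with $\eta/2$, since $\|Y_s-TY_{s+1}\|\le\sqrt{\Delta_s}$. In case (b), take $L=1$. Then $\|Y_{t+1}\|-\|TY_{t+1}\|\le\sqrt\delta$, so strong quasi-nonexpansivity gives $\|Y_{t+1}-TY_{t+1}\|\le\eta/2$ for small $\delta$, uniformly on $D$. In either case the remaining bound follows from the triangle inequality once $\sqrt\delta\le\eta/2$.

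For such a time $t$, (2.9) gives $\psi(Y_t)\le\eta+\psi(Y_{t+1})\le2\varepsilon$. So at every time $t$ counted by $R(\varepsilon,1)$, either $t>N-L$, or $\Delta_s>\delta$ for some $s\in\{t,\dots,t+L-1\}$. Therefore

$$R(\varepsilon,1)\le L+\frac L\delta\sum_{s<N}\Delta_s.$$

By (2.5), $\mathbb E_nR(\varepsilon,1)\le L+L/\delta$, which proves (2.8).

(ii) This part uses only the quasi-nonexpansivity of $T$. Suppose that $v_n\rightharpoonup x^*$ for all constant $f$ and all $x_1$. Take distinct $p,p'\in\mathrm{Fix}(T)$, $f\equiv p$ and $x_1=p'$. The process stays in the segment $[p,p']\subset\mathrm{Fix}(T)$, and $v_n=p+s_n(p'-p)$. As $x^*=p$, (S1) follows.

Next take $u\in C\setminus\mathrm{Fix}(T)$, $f\equiv u$ and $x_1=x^*$. Normalize as in (2.2), so that $u\ne0$. We have $\psi(v_m)\to0$, and $Y_N=v_m$ for some $m>\ell$. Lemma 2.2 thus gives first $\mathbb E_n\psi(Y_N)\to0$ and then $\|v_n\|\to0$. By (2.3) and (2.4),

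$$q_n\|u\|\le\|v_n\|+\sum_{m=1}^{n-1}c_{n,m}(1-\mu_m)\lambda_m\|v_m\|.$$

The weights in this sum add up to at most $1$, and each tends to zero by Lemma 2.1(ii). Hence the right side tends to zero, and (S2) holds.

Suppose instead that $x_n\rightharpoonup x^*$ for all these data. If $\mu_n\to1$ along a subsequence, the second run above gives $x_{n+1}\to u\neq x^*$ along it. So $\limsup_n\mu_n<1$. The first run gives $(1-\mu_n)s_n\to0$, and (S1) follows. By Lemma 2.1(ii) the columns of $A$ tend to zero, so $A$ preserves weak limits. Thus $v_n\rightharpoonup x^*$ for all the data, and (S2) holds by the previous case. In the second run we then have $y_n\to0$ and $\mu_nu=x_{n+1}-(1-\mu_n)y_n\rightharpoonup0$. Hence $\mu_n\to0$. □

*Proof of Theorem 1.4* (i) The necessity part has just been proved for all quasi-nonexpansive mappings. For sufficiency, assume (S1), (S2) and (2.2). We again verify (2.8). Put

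$$W_m=\sum_{k\ge0}b_{m,k+1}\|T^kv_m-y_m\|^2,\qquad V_n=\mathbb E_n\|X_0-Y_0\|^2=\mathbb E_n\|X_0\|^2-\|v_n\|^2.$$

We have $\|y_m\|^2=\sum_{k\ge0}b_{m,k+1}\|T^kv_m\|^2-W_m$. By convexity, $\xi_n=\|v_n\|^2$ therefore satisfies (2.1) with $\le$, where $g_0=\|u_0\|^2$ and

$$g_m=\mu_m\|u_m\|^2+(1-\mu_m)\Bigl(\sum_{k\ge1}b_{m,k+1}\|T^kv_m\|^2-W_m\Bigr).$$

Lemma 2.1(i) gives $\|v_n\|^2\le\mathbb E_n\|X_0\|^2-\sum_{m=1}^{n-1}c_{n,m}(1-\mu_m)W_m$, that is,

$$\sum_{m=1}^{n-1}c_{n,m}(1-\mu_m)W_m\le V_n.\tag{2.10}$$

Fix $\varepsilon>0$ and take $K_0\ge1/(4\varepsilon)$ satisfying (2.9). Since $\psi$ has norm at most $1$,

$$\psi(x)\le\psi(x')+\varepsilon+K_0\|x-x'\|^2,\quad\forall x,x'\in H.\tag{2.11}$$

Fix $m$, and write $w_k=\|T^kv_m-y_m\|^2$ and $e=(\psi(y_m)-2\varepsilon)^+\le1$. By (2.11) and (2.9), for every $k\ge0$,

$$e\le K_0w_k+K_0\|T^kv_m-T^{k+1}v_m\|^2\le3K_0(w_k+w_{k+1}).$$

Multiplying by $\min\{b_{m,k+1},b_{m,k+2}\}$ and summing over $k$, we get $\beta_me\le6K_0W_m$. With $\eta_m=(\kappa\lambda_m-\beta_m)^+$, it follows that $\kappa\lambda_me\le6K_0W_m+\eta_m$. Another use of (2.11) gives

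$$\sum_{k\ge1}b_{m,k+1}\psi(T^kv_m)\le\lambda_m\bigl(\psi(y_m)+\varepsilon\bigr)+K_0W_m\le3\varepsilon\lambda_m+K_1(W_m+\eta_m),$$

where $K_1$ depends only on $K_0$ and $\kappa$.

Now apply $\psi$ to (2.3), and use (2.4) and (2.10):

$$\psi(v_n)\le3\varepsilon+K_1V_n+c_{n,0}+q_n+K_1\sum_{m=1}^{n-1}c_{n,m}\eta_m.$$

The last three terms tend to zero. For the sum, this follows by dominated convergence from (O), $c_{n,m}\le1$ and Lemma 2.1(ii). Hence there is $M_0$ with $\psi(v_n)\le4\varepsilon+K_1V_n$ for $n>M_0$.

Consequently $V_m>\varepsilon/K_1$ whenever $(m,0)\in G(\varepsilon,M_0)$. The conditional mean of $\|X_t-Y_t\|^2$ given $Z_t=(m,0)$ is $V_m$. So (2.5) yields $\mathbb E_nR(\varepsilon,M_0)\le K_1/\varepsilon$, and Lemma 2.3 applies.

(ii) Since (O) fails, for every $j\ge1$ the sum of $\lambda_n$ over $E_j=\{n:\beta_n<\lambda_n/(4j)\}$ is infinite. Choose finite sets $I_j\subset E_j$ with $\max I_j<\min I_{j+1}$ and $\sum_{n\in I_j}\lambda_n\ge4j$. Let $E=\bigcup_jI_j$.

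For $n\in I_j$ set $\mu_n=\lambda_n/(4j)$ and $\gamma_n=0$. For $n\notin E$ set $\mu_n=0$ and $\gamma_n=1$. Let $A$ be the matrix of (1.6), so that $v_{n+1}=x_{n+1}$ for $n\in E$ and $v_{n+1}=v_n$ otherwise. Then $\mu_n\to0$, $\sum\mu_n=\infty$, and $\beta_n<\mu_n\le\frac14$ on $E$.

Since $s_{n+1}=(1-\mu_n)s_n$, (S1) holds. Also $q_{n+1}=q_n$ off $E$, and $q_{n+1}\le\lambda_n/(4j)+(1-\lambda_n)q_n$ on $I_j$. For each $\varepsilon>0$ and all large $n\in E$, we thus have $(q_{n+1}-\varepsilon)^+\le(1-\lambda_n)(q_n-\varepsilon)^+$. This gives (S2).

Identify $\mathbb R^2$ with $\mathbb C$, take $f\equiv1$ and $x_1=1$, and consider the convex sector $\Sigma=\{z\ne0:|\arg z|\le\pi/3\}$. We define $T$ at finitely many new points for each $n\in E$, in increasing order of $n$. The inductive hypothesis is that $v_n\in\Sigma$ and that $T$ is not yet defined at $v_n$. It holds for the first $n\in E$, where $v_n=1$.

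Let $p$ be the largest index with $b_{n,p+1}>0$. Since $\lambda_n>0$, we have $p\ge1$. Give each $k\in\{0,\dots,p\}$ the weight $b_{n,k+1}$. From each pair $\{k,k+1\}$ with $k<p$ select an index of least weight, and let $S$ be the set of selected indices. Its total weight is at most $\beta_n$, and its complement contains no two consecutive indices.

Choose angles $\theta_0=\arg v_n$ and $\theta_1,\dots,\theta_p\in[-\pi/3,\pi/3]$ so that consecutive angles differ by at least $\pi/9$, and all $\theta_k$ with $k\notin S$ have a common value $\theta$. To do so, take $\theta=\theta_0$ if $0\notin S$, and otherwise take $\theta\in[-\pi/3,\pi/3]$ with $|\theta-\theta_0|\ge\pi/9$. Then choose the remaining angles one at a time. Each has to avoid at most two intervals, of total length at most $4\pi/9<2\pi/3$.

For $\tau\in(0,1)$ with $\tau^p\ge1-\mu_n$, put

$$z_k=\tau^k|v_n|e^{i\theta_k}\quad(0\le k\le p),\qquad z'=\mu_n+(1-\mu_n)\sum_{k=0}^pb_{n,k+1}z_k.$$

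As polynomials in $\tau$, $z_k$ has degree $k$ and $z'$ has degree $p$. So, for all but finitely many $\tau$, the points $z_0,\dots,z_{p-1},z'$ are distinct and $T$ is not yet defined at any of them. Fix such a $\tau$ and set $Tz_k=z_{k+1}$ for $k<p$. Then $v_{n+1}=z'\in\Sigma$, and the induction continues. Moreover,

$$|v_{n+1}|\ge\mathrm{Re}\bigl(e^{-i\theta}v_{n+1}\bigr)\ge\frac{\mu_n}2+(1-\mu_n)\bigl[(1-\mu_n)^2-\mu_n\bigr]|v_n|\ge\frac{\mu_n}2+(1-4\mu_n)|v_n|.$$

Hence $|v_n|\ge\frac18$ for all $n$.

Set $Tz=0$ at all remaining points. Then $|Tz|\le|z|$ and $|z-Tz|\ge|z|\sin(\pi/9)$ for every $z$. Therefore $\mathrm{Fix}(T)=\{0\}$, $T$ is quasi-nonexpansive, and $I-T$ is demiclosed at $0$. But $v_n\not\to0=x^*$. □

*Proof of Proposition 1.5* (i) Given $\varepsilon>0$, choose $M$ with $\mu_m\le\varepsilon\lambda_m$ for $m>M$. Since $\lambda_m\le\mu_m+(1-\mu_m)\lambda_m$, (2.4) gives $q_n\le\sum_{m=1}^Mc_{n,m}+\varepsilon$ for $n>M$. Now use Lemma 2.1(ii).

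(ii) Let $S_j=\max_{n\in J_j}s_n$ and $S_j'=(1-\nu_j)S_j$. For $j\ge3$ and $n\in J_j$, the terms of $s_n$ with $m<n_{j-1}$ contribute at most $\varepsilon_j$. The other terms have $m\in J_{j-1}\cup J_j$. Thus

$$S_j\le\varepsilon_j+\max\{S'_{j-1},S'_j\}.\tag{2.12}$$

If the maximum is $S_j'$, then $S_j'\le S_j\le\varepsilon_j/\nu_j$. Otherwise $S'_j\le(1-\nu_j)S'_{j-1}+\varepsilon_j$. In both cases, for each $\varepsilon>0$ and all large $j$,

$$(S_j'-\varepsilon)^+\le(1-\nu_j)(S'_{j-1}-\varepsilon)^+.$$

Since $\sum\nu_j=\infty$, we get $S_j'\to0$. Then $S_j\to0$ by (2.12).

(iii) Necessity is contained in Lemma 2.1(ii). Conversely, choose $n_j>n_{j-1}$ inductively so that $\sum_{k\le n_{j-1}}a_{n,k}\le j^{-2}$ for all $n\ge n_j$. Put $\mu_n=1/(j+1)$ on $J_j$ and apply (ii). □

*Proof of Corollary 1.6* Here $s_{n+1}=[1-(1-\gamma_n)\mu_n]s_n$, and each factor is positive. So (S1) is equivalent to $\sum(1-\gamma_n)\mu_n=\infty$. Since $B\in\mathfrak T$, condition (O) holds and $\lambda_n\to1$. Sufficiency follows from Proposition 1.5(i) and Theorem 1.4(i). Necessity follows from the first run in the proof of Theorem 1.2(ii), which needs only two distinct fixed points. □
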